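# The Higher-Order Cost of Non-Asymptotic Confidence Sets for Circular Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct two confidence arcs for the circular mean of i.i.d. data that keep their level for every sample size and every distribution. They use neither randomisation nor the order of the observations. For distributions with a unique mean, their lengths are compared with that of the asymptotic arc, outside events of exponentially small probability. For the first arc, the ratio of lengths is $1+a/n+o(1/n)$ if the distribution has an absolutely continuous component; at von Mises distributions, no rotation-equivariant confidence set achieves a smaller constant $a$. For the second arc, the ratio is $1+O(1/n)$ whenever the support has at least eight points. Without randomisation or use of the order, an excess length of $o(1/n)$ is attainable if and only if the support has at least three points. The critical values are suprema over sets of distributions, and no efficient algorithm for them is given.

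## 1. Introduction

Compass bearings and times of day are naturally recorded as points of the unit circle $S^1\subset\mathbf C$; see [1] for the statistics of such data. Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$ on $S^1$ with distribution $P$. The *circular population mean* $\mu$ minimises $\mathbf E|Z-\zeta|^2$ over $\zeta\in S^1$. It equals $\mathbf EZ/|\mathbf EZ|$ if $\mathbf EZ\ne0$, and it is the whole circle otherwise. We write
$$r=r(P)=|\mathbf EZ|,\qquad \sigma^2=\sigma^2(P)=\mathbf E(\operatorname{Im}\mu^{-1}Z)^2 .$$
Let $P_n$ be the empirical distribution and $\hat\mu_n$ its circular mean, and put $R=nr(P_n)$ and $V=n\sigma^2(P_n)$.

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and let $q=\Phi^{-1}(1-\frac\alpha2)$. The *asymptotic confidence set* $C_A$ is the arc with centre $\hat\mu_n$ and half-length
$$\delta_A=q\sqrt V/R .$$
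It has no coverage guarantee for finite $n$. We call a confidence set $C$ *universal* if $\mathbf P(\mu\subseteq C)\ge1-\alpha$ for all $n$ and all $P$. Hotz, Kelma and Wieditz [2] (Proposition 2) constructed a universal arc whose half-length satisfies, for $r,\sigma>0$,
$$\limsup_{n\to\infty}\frac{\delta_V}{\delta_A}\le\frac{\sqrt{-2\ln(\alpha/4)}}{q}\quad\text{a.s.}\tag{1}$$
The bound is about $1.51$ for $\alpha=5\%$. Spheres and projective spaces are treated in [3].

For the mean of a bounded real variable, the corresponding ratio can be made to tend to one. This is due to Romano and Wolf [4]; see [5,6] for other constructions. Gaffke's interval [7], proved valid in [8], has the same property [9], as does Orabona's randomised interval with exact coverage [10]. Since these methods can be applied to the variables $\operatorname{Im}\zeta^{-1}Z_k$, we do not regard the limit one as new.

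The question addressed here is how much finite-sample validity costs beyond the first order. Gaffke's interval adjoins an artificial observation of weight about $1/n$ at either end of the range. For binary data it is the Clopper–Pearson interval, whose relative excess length is of order $n^{-1/2}$ [11]. We know of no non-randomised, distribution-free construction, on the line or on the circle, that has been shown to remove a term of this order.

We give two such constructions, which sharpen (1) as follows when $\mathbf EZ\neq0$. The arc of Section 2 has ratio $1+a(P)/n+o(1/n)$ if $P$ has an absolutely continuous component. The arc of Section 3 needs no smoothness. Its ratio is $1+O(1/n)$ if $P$ has at least eight support points, and $1+o(n^{-1/2})$ if $P$ has at least three. Section 4 shows that $a(P)$ is positive and optimal among equivariant sets at von Mises distributions, and that three support points are necessary for sets that depend only on $P_n$. Section 5 discusses limitations.

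Throughout, $|C|$ denotes arc length and $\ell=\ln n$. The letters $K,c$ denote positive constants that may change from line to line. They depend on $\alpha$ and $P$ or, in uniform statements, only on $\alpha$ and the parameters of the class. Estimates involving them are meant for large $n$. An event has *overwhelming probability* if its complement has probability at most $Ke^{-cn}$; it then occurs eventually almost surely. A quantity is *negligible* if it decays faster than every power of $n$.

## 2. Construction Using Worst-Case Quantiles

We maximise the quantile of a pivot over a preliminary confidence region for $P$. This principle is taken from [4,12]. To make it accurate at order $1/n$, we use a two-sided studentised pivot and a region that also controls the characteristic function.

In preparation for Section 3, let $J$ be any real, rotation-invariant statistic depending only on $P_n$. For $\mathbf EZ\ne0$ define the centre and the pivot
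$$\nu=\hat\mu_ne^{iJ/R},\qquad \tau=\frac{R\,|\operatorname{Arg}(\mu^{-1}\nu)|}{\sqrt{V+1}},$$
with $\tau=0$ if $R=0$. Let $\beta=\alpha/(2n^2)$, and let $q_n(P)$ be the smallest $x$ with $\mathbf P(\tau\le x)\ge1-\alpha+\beta$. If $\mathbf EZ=0$, put $q_n(P)=\infty$.

Write $m_j(P)=\mathbf EZ^j$, and let $\varphi_P$ be the characteristic function of $(Z,Z^2)\in\mathbf R^4$. Set
$$d_n(P,P')=\max\Big\{\max_{1\le j\le8}|m_j(P)-m_j(P')|,\ \sup_{|w|\le n}|\varphi_P(w)-\varphi_{P'}(w)|\Big\}.$$
The grid $n^{-1}\mathbf Z^4\cap[-n,n]^4$ has at most $81n^8$ points. Moving $w$ to the nearest one changes $\varphi_P-\varphi_{P'}$ by less than $3/n$. Hoeffding's inequality, applied to real and imaginary parts, therefore gives
$$\mathbf P\big(d_n(P_n,P)\ge t+3/n\big)\le356\,n^8e^{-nt^2/4}.\tag{2}$$
Hence the region
$$\mathcal B_n=\{P':d_n(P_n,P')<\rho_n\},\qquad \rho_n=\frac3n+2\sqrt{\frac{\ln(356n^8/\beta)}n},$$
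contains $P$ with probability at least $1-\beta$. Define
$$\hat q=\sup_{P'\in\mathcal B_n}q_n(P'),\qquad \delta=\frac{\hat q\sqrt{V+1}}R,\qquad C=\{\zeta\in S^1:|\operatorname{Arg}(\zeta^{-1}\nu)|\le\delta\}.\tag{3}$$
We set $C=S^1$ if $\hat q=\infty$. This includes the case $R=0$, because $P_n\in\mathcal B_n$. The event $\{\hat q>x\}$ is a union of open sets of samples, so $\hat q$ is measurable. For $V>0$,
$$\delta/\delta_A=(\hat q/q)\sqrt{1+1/V}.\tag{4}$$
Let $C_B$ and $\delta_B$ be the arc and half-length obtained with $J=0$.

**Proposition 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. on $S^1$, and let $\alpha\in(0,1)$.*

(i) *For every choice of $J$, the set in (3) is universal, rotation-equivariant and a function of $P_n$.*

(ii) *If $\mathbf EZ\ne0$, then with overwhelming probability $|\delta_B-\delta_A|\le K/n$ and $C_B\ne S^1$.*

(iii) *If, in addition, $P$ has a non-zero absolutely continuous component, there is a number $a(P)$ such that*
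$$\mathbf P(\mu\in C_A)=1-\alpha-2q\Phi'(q)\,a(P)/n+o(1/n).\tag{5}$$
*For every $\varepsilon>0$, with overwhelming probability,*
$$\Big|\frac{\delta_B}{\delta_A}-1-\frac{a(P)}n\Big|\le\frac\varepsilon n .$$

**Proof.** (i) If $\mathbf EZ=0$, then $C=S^1$ whenever $P\in\mathcal B_n$. Otherwise, $\mu\in C$ whenever $P\in\mathcal B_n$ and $\tau\le q_n(P)$, which fails with probability at most $\beta+(\alpha-\beta)$. Rotating the sample rotates $\nu$ and $\mathcal B_n$, and leaves $R$, $V$ and $\hat q$ unchanged.

(ii) By (2), for every fixed $\eta>0$, with overwhelming probability all $P'\in\mathcal B_n$ satisfy $d_n(P',P)\le\eta$. Both $r$ and $\sigma^2$ are continuous in $(m_1,m_2)$ where $m_1\neq0$. If $\sigma>0$, Lemma A4(a) thus gives $\hat q=q+O(n^{-1/2})$, and we conclude by (4). If $\sigma=0$, then $V=0$ and $\delta_A=0$, while $\hat q\le K$ by Lemma A5.

(iii) With $h$ from Lemma A1, put $a(P')=-h(q,P')/(2q\Phi'(q))$. This gives (5). Under $P'$ near $P$, the pivot $\tau_0$ of that lemma satisfies
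$$\tau=\tau_0\Big(1-\frac{1+o(1)}{2n\sigma^2(P')}\Big)$$
outside an event of negligible probability. Since $\beta=o(1/n)$, inverting the expansion yields, uniformly in $P'$,
$$\frac{q_n(P')}q=1+\frac1n\Big(a(P')-\frac1{2\sigma^2(P')}\Big)+o(1/n).$$
The bracket is continuous in $m_1,\dots,m_8$. Take $\eta$ small and use (4), where $V=n\sigma^2(P_n)$. $\square$

## 3. Shifting the Centre

If $\operatorname{Im}\mu^{-1}Z$ lies on a lattice, the distribution function of its partial sums has jumps of order $n^{-1/2}$. The classical remedy is to add independent noise [13], or noise extracted from the order of the observations; see the review in [14]. We compute the shift from $P_n$ instead, as the fractional part of a quadratic statistic. That quadratic forms have a smoothing effect is known from Esseen [15] and Götze [16], and we adapt Götze's version of Weyl differencing in Lemma A2.

Let $f$ be the probability density proportional to
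$$\prod_{j\ge1}\Big(\frac{\sin(x/16j^2)}{x/16j^2}\Big)^2 .$$
It is even, has a bounded derivative, and is bounded below on $[-1,1]$. Its characteristic function $\hat f$ vanishes outside $[-\frac14,\frac14]$, because $\sum_j(8j^2)^{-1}<\frac14$. Each factor with $32j^2\le|x|$ is at most $\frac14$, so $f(x)\le Ke^{-c\sqrt{|x|}}$. The zeros of $f$ are isolated, so its distribution function $F$ is strictly increasing.

Put $\Psi(z)=(z,z^2,z^3,z^4)\in\mathbf R^8$ and $L=\ell^3$. With $\{\cdot\}$ denoting the fractional part, let
$$Q=\Big|\sum_{k=1}^n\Psi(Z_k)\Big|^2,\qquad U=\{n^{-4/5}Q\},\qquad J_0=\max\big(-L,\min(L,F^{-1}(U))\big),$$
where $F^{-1}(0)=-\infty$. Let $\lambda_1(P)\ge\dots\ge\lambda_8(P)$ be the eigenvalues of the covariance matrix of $\Psi(Z)$. They are rotation-invariant Lipschitz functions of $m_1,\dots,m_8$. We switch the shift off for nearly binary samples by setting
$$J=J_0\,\mathbf 1\{\lambda_2(P_n)>n^{-1/4}\}.$$
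Let $C_S$ and $\delta_S$ be given by (3) with this $J$. Finally, put
$$\varepsilon_n(p)=\begin{cases}n^{-(p+3)/10}(\ln n)^9,&3\le p\le7,\\ n^{-1},&p=8.\end{cases}$$

**Proposition 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. on $S^1$, and let $\alpha\in(0,1)$.*

(i) *$C_S$ is universal, rotation-equivariant and a function of $P_n$.*

(ii) *If $\mathbf EZ\ne0$, then with overwhelming probability $|\delta_S-\delta_A|\le K/n$ and $C_S\ne S^1$.*

(iii) *If, in addition, the support of $P$ has at least $p$ points, where $3\le p\le8$, then with overwhelming probability*
$$|\delta_S/\delta_A-1|\le K\varepsilon_n(p).$$

(iv) *Under the assumptions of (iii), $1-\alpha\le\mathbf P(\mu\in C_S)\le1-\alpha+K\varepsilon_n(p)$.*

**Proof.** Part (i) is Proposition 1(i).

For (iii), note that the images under $\Psi$ of at most nine distinct points $z_j$ are affinely independent. Indeed, an affine relation with real coefficients $c_j$ gives $\sum_jc_jz_j^l=0$ for $-4\le l\le4$, which is a Vandermonde system. Hence $\lambda_{p-1}(P)>0$. Also $\sigma>0$, since $\operatorname{Im}\mu^{-1}z$ vanishes at only two points.

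There is thus a $\lambda>0$ such that, with overwhelming probability, $r$, $\sigma^2$ and $\lambda_{p-1}$ are at least $\lambda$ throughout $\mathcal B_n$. Uniformly over distributions $P'$ satisfying these three bounds, the event $J\ne J_0$ has negligible probability, by Hoeffding's inequality. Lemma A4(b) gives $q_n(P')=q+O(\varepsilon_n(p))$ for all of them. Therefore $\hat q=q+O(\varepsilon_n(p))$, and (iii) follows from (4).

Part (iv) follows by applying Lemma A4(b) to $\mathbf P(\tau\le q+K\varepsilon_n(p))$.

It remains to prove (ii) when there are at most two support points. Then $\lambda_2(P_n)=0$, so $\lambda_2(P')\le K\rho_n$ for all $P'\in\mathcal B_n$. Uniformly over these $P'$, the event $J\ne0$ has negligible probability, and the proof of Proposition 1(ii) applies. $\square$

## 4. Optimality in Two Examples

### 4.1. Von Mises Distributions

Let $P$ have density proportional to $\exp(\kappa\operatorname{Re}\mu^{-1}z)$ with $\kappa>0$. Here the constant of Proposition 1(iii) cannot be lowered, even with randomisation and knowledge of $\kappa$. Because the constant is positive, the order $1/n$ in Proposition 2(iii) cannot be improved in general either.

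**Proposition 3.** *Let $P$ be a von Mises distribution with $\kappa>0$.*

(i) *We have*
$$a(P)=\frac{3q^2+9-(4q^2+18)\sigma^2}{12r^2}>\frac{q^2}{12r^2}.$$

(ii) *Let $C$ be rotation-equivariant and possibly randomised, with $\mathbf P(\mu\in C)\ge1-\alpha$ for all $n$. For every $a<a(P)$,*
$$\liminf_{n\to\infty}n\,\mathbf P\big(|C|>2\delta_A(1+a/n)\big)\ge2q\Phi'(q)\,(a(P)-a)>0.$$

**Proof.** By equivariance we may draw $\mu$ uniformly from $S^1$. Given the data, $\theta=\operatorname{Arg}(\mu^{-1}\hat\mu_n)$ then has density proportional to $e^{\kappa R\cos\theta}$. Among sets of a given length, the arc centred at $\hat\mu_n$ thus has the largest conditional probability of containing $\mu$. Hence
$$1-\alpha\le\mathbf P\big(|C|>2\delta_A(1+a/n)\big)+\mathbf P\big(|\theta|\le\delta_A(1+a/n)\big),$$
and (ii) follows from Lemma A1.

For (i), we restrict all expectations to the event $R\ge nr/2$, which has overwhelming probability. Up to $O(n^{-2})$ in $L^1$, the conditional density of $\sqrt{\kappa R}\,\theta$ is $\Phi'(y)\big(1+\frac{y^4-3}{24\kappa R}\big)$. With $D=\kappa V/R$ and $t=q\sqrt D$, the conditional coverage of $C_A$ is therefore
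$$2\Phi(t)-1-2\Phi'(t)\frac{t^3+3t}{24\kappa R}+O(n^{-2}).\tag{6}$$

Write $\mu^{-1}Z=X+iY$. Integration by parts in the angle gives $\mathbf Eg'=\kappa\mathbf E(gY)$. Taking $g=Y$, $g=XY$ and $g=Y(\kappa Y^2-X)$ in turn yields
$$r=\kappa\sigma^2,\qquad \kappa\,\mathbf EXY^2=1-2\sigma^2,\qquad \mathbf E(\kappa Y^2-X)^2=2-3\sigma^2 .$$
Let bars denote sample means. Up to terms of third order in their deviations from their expectations,
$$\frac VR=\frac{\overline{Y^2}}{\bar X}-\frac{2\,\overline{XY}\,\bar Y}{r^2}+\frac{(1-\frac52\sigma^2)\bar Y^2}{r^3}.$$
Taking expectations, with $\operatorname{Var}X=1-\sigma^2-r^2$, we find
$$n\,\mathbf E(D-1)\to\kappa\Big(\frac{\sigma^2(2-\frac72\sigma^2)}{r^3}-\frac{3\,\mathbf EXY^2}{r^2}\Big)=\frac{\frac52\sigma^2-1}{r^2},\qquad n\,\mathbf E(D-1)^2\to\frac{2-3\sigma^2}{r^2}.$$
Expanding (6) at $D=1$ and comparing with (5) gives
$$r^2a(P)=\frac{1-\frac52\sigma^2}2+\frac{(1+q^2)(2-3\sigma^2)}8+\frac{(q^2+3)\sigma^2}{24},$$
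which is the stated formula. Comparing the density at $(X,Y)$ and $(-X,Y)$ shows that $\mathbf EXY^2>0$. Hence $\sigma^2<\frac12$, and the inequality follows. $\square$

### 4.2. Distributions on at Most Two Points

With two support points, $P_n$ reduces to a single count, and its discreteness has an unavoidable cost. The proof passes from lengths to acceptance regions, as in Pratt [17].

**Proposition 4.** *Let $\mathbf EZ\ne0$. A non-randomised universal confidence set $C$ that depends only on $P_n$ and satisfies $|C|\le2\delta_A+o(1/n)$ with overwhelming probability under $P$ exists if and only if the support of $P$ has at least three points.*

**Proof.** Sufficiency follows from Proposition 2(iii). For necessity, let $C$ be non-randomised, universal and a function of $P_n$.

Suppose first that $\sigma=0$, so that $\delta_A=0$ whenever $R>0$. Mixing $P$ with mass $t/n$ at $i\mu$ turns the mean by the angle $\theta_t=\arctan\frac t{(n-t)r}$. Validity under the mixture implies $\mathbf P(\mu e^{i\theta_t}\notin C)\le\alpha(1-t/n)^{-n}$. Integrating over $0\le t\le\ln\frac1\alpha$ gives
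$$\liminf n\,\mathbf E|C|\ge\big(\ln\tfrac1\alpha-1+\alpha\big)/r>0,$$
which settles this case.

Otherwise $P$ has masses $1-u_0$ and $u_0$ at two non-antipodal points. Let $\theta(u)$ be the angle of the mean when the second mass is $u$, oriented so that $\theta'>0$. Then $C=C(k)$ is a function of a binomial count $k$. With $s=\sqrt{nu(1-u)}$ and $x=x(u)=2qs$, we have $2\delta_A(k)=\theta'(k/n)\,x(k/n)/n$. We show that, for every small $\eta>0$,
$$\liminf_{n\to\infty}\ \max_{|k/n-u_0|\le\eta}n\big(|C(k)|-2\delta_A(k)\big)\ge\theta'(u_0)/2.\tag{7}$$
This suffices: each such $k$ has probability at least $e^{-n(K\eta^2+o(1))}$, and $\eta$ is arbitrary.

Let $h=n^{-1/10}$, and let $w$ be the density of $\mathcal N(u_0,h^2)$. For $|u-u_0|\le h\ell$, put $z_k=(k-nu)/s$ and
$$A=\{k:|k-nu|\le\ell\sqrt n,\ e^{i\theta(u)}\in C(k)\},\qquad A^*=\{k:|z_k|\le q\}.$$
The binomial probabilities $b_k$ satisfy $\sum_Ab_k\ge1-\alpha-O(1/n)$ by validity. The local limit theorem [18] (Section 22) gives, uniformly,
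$$b_k=\frac{\Phi'(z_k)}s\Big(1+\frac{(1-2u)(z_k^3-3z_k)}{6s}\Big)+O(n^{-3/2}).$$

Let $t=\Phi'(q)/s$. The correction term above is odd, and $(\Phi'-\Phi'(q))_+$ has a derivative of bounded variation. Comparing sums with integrals therefore yields
$$\sum_{k\in A^*}(b_k-t)=1-\alpha-tx+O(1/n).$$
If $k$ has distance $d$ from $\{nu\pm qs\}$, then $\pm(b_k-t)\ge(c\min(d,\sqrt n)-K)/n$, with the plus sign inside $A^*$ and the minus sign outside. Writing $M=\#(A\triangle A^*)$, we obtain
$$\frac{cM\min(M,\sqrt n)-K}n\le\sum_{A^*}(b_k-t)-\sum_A(b_k-t)\le t(\#A-x)+\frac Kn .$$
Hence $\#A\ge\lceil x-K/\sqrt n\rceil$. Moreover, $M\le Kn^{7/20}$ if $\#A\le x+n^{1/5}$.

For $k\in A\cup A^*$,
$$\frac{w(k/n)}{w(u)}=1-\frac{(u-u_0)(k/n-u)}{h^2}+O(\ell^4n^{-4/5})=1+O(\ell^2n^{-2/5}).$$
The first expansion shows that these ratios sum to $\#A^*+o(1)$ over $A^*$. If $\#A\le x+n^{1/5}$, the second expansion and the bound on $M$ show that they sum to $\#A+o(1)$ over $A$. If $\#A>x+n^{1/5}$, the second expansion shows that their sum over $A$ exceeds $x+1$. By Fubini's theorem,
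$$\sum_{|k/n-u_0|\le\eta}w(k/n)\,|C(k)|\ge\int_{|u-u_0|\le h\ell}w\,\theta'\,\lceil x-K/\sqrt n\rceil\,du-o(1).$$

As a function of $(u-u_0)/h$, the second derivative of $x$ is at most $-cn^{3/10}$. Van der Corput's second derivative test and Weyl's criterion show that $x$ becomes uniformly distributed modulo one under $w$. The integral thus equals $\int w\theta'x\,du+\theta'(u_0)/2+o(1)$. On the other hand, over the same range of $k$,
$$\sum w(k/n)\,2\delta_A(k)=\int w\theta'x\,du+O\big(1/(h\sqrt n)\big),\qquad \sum w(k/n)\sim n .$$
This proves (7). $\square$

## 5. Discussion

For the distributions covered by Proposition 1(iii), universality costs nothing at relative order $1/n$. By Lemma A1, the factor $1+a(P)/n$ is exactly the correction that $C_A$ would need if it were calibrated for the true distribution alone. Proposition 2 obtains the same order without smoothness, which covers rounded data with a unique mean and at least eight support points.

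These results describe what is attainable, and we make no claim about performance at moderate sample sizes. Any measurable upper bound for $\hat q$ preserves validity, but we have neither evaluated the constants nor given an efficient way to compute a sharp bound. Both arcs are trivial when $\mathcal B_n$ contains a distribution with mean zero. Since $\rho_n$ has order $\sqrt{\ln n/n}$, the pre-test of [2], which works at scale $n^{-1/2}$, can be more sensitive near $\mathbf EZ=0$. The optimal rates for three to seven support points remain open.

## Appendix A. Proofs of the Distributional Approximations

**Lemma A1.** *Let $P$ be as in Proposition 1(iii), and let $\tau_0=R|\operatorname{Arg}(\mu^{-1}\hat\mu_n)|/\sqrt V$. There are $\eta>0$ and a continuous function $h$ of $x$ and $m_1(P'),\dots,m_8(P')$ such that, under $P'$,*
$$\mathbf P(\tau_0\le x)=2\Phi(x)-1+h(x,P')/n+o(1/n),$$
*uniformly over $x\ge0$ and $d_n(P',P)\le\eta$.*

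**Proof.** We follow Bhattacharya and Ghosh [19], keeping track of uniformity. The map $(z_1,\dots,z_4)\mapsto\sum_k(z_k,z_k^2)$ is real analytic, and its Jacobian does not vanish identically. The fourth convolution power of the law of $(Z,Z^2)$ under $P$ therefore has an absolutely continuous component. It follows that $\sup_{|w|\ge c}|\varphi_P(w)|<1$ for every $c>0$. For small $\eta$, the covariance matrices $\Sigma$ of $(Z,Z^2)$ under $P'$ are uniformly non-singular, and $r,\sigma$ are bounded below.

Let $u$ be the centred sum of the vectors $(Z_k,Z_k^2)$ divided by $\sqrt n$. Let $u'$ be $u$ plus an independent $\mathcal N(0,n^{-5/2}I)$ vector. Write
$$e_n=\phi_\Sigma\,(1+p_1/\sqrt n+p_2/n)$$
for the Edgeworth density, where $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, $p_1$ is odd and $p_2$ is even.

For $|t|\le c\sqrt n$, the characteristic function of $u'$ differs from the transform of $e_n$ by at most $Kn^{-3/2}(1+|t|^9)e^{-c|t|^2}$, by the standard expansion for bounded summands [18] (Section 9). For $c\sqrt n\le|t|\le n^{3/2}$ it is exponentially small, by the definition of $d_n$, once $\eta$ is small. For $|t|>n^{3/2}$ its Gaussian factor has negligible integral. By Fourier inversion, $u'$ has density $e_n+O(n^{-3/2})$.

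Now $\tau_0=|\sqrt n\,g(u/\sqrt n)|$ for a function $g$ that is smooth near zero, with $g(0)=0$. Its linear part $g_0$ satisfies $\operatorname{Var}g_0(u)=1$. Outside an event of negligible probability, $|u'|\le\ell$, and replacing $u$ by $u'$ changes $\tau_0$ by $O(n^{-5/4}\ell)$.

Choose linear coordinates with $g_0$ first, and replace that coordinate by $y=\sqrt n\,g(u/\sqrt n)$. This is a diffeomorphism on $|u|\le\ell$. Taylor expansion of its inverse and its Jacobian transforms $e_n$ into
$$\phi_\Sigma\,(1+\tilde p_1/\sqrt n+\tilde p_2/n)+O(n^{-3/2}\ell^K),$$
where the polynomials $\tilde p_j$ depend continuously on $m_1,\dots,m_8$. The calculation is invariant under a simultaneous sign change of $u$ and $n^{-1/2}$, so $\tilde p_1$ is odd. Integration over $|y|\le x$ proves the claim. $\square$

In the next two lemmas, $3\le p\le8$ and $\lambda_{p-1}(P)\ge\lambda>0$. The function $\xi:S^1\to[-2,2]$ is measurable with $v^2=\operatorname{Var}\xi(Z)\ge\lambda$, and $\Xi=\sum_k(\xi(Z_k)-\mathbf E\xi)$. Constants depend only on $\lambda$. Let $\varphi(t,w)$ be the joint characteristic function of $\xi(Z)-\mathbf E\xi$ and $\Psi(Z)$. Symmetrisation and the inequality $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$ give
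$$|\varphi(t,w)|^2\le\exp\big(-\tfrac13\operatorname{Var}(t\xi+\langle w,\Psi\rangle)\big)\qquad\text{for }|t|,|w|\le\tfrac14.\tag{A1}$$

**Lemma A2.** *Let $1\le k\le n$. Let $G$ be a complex $C^2$ function supported in an interval of length $4L$, with $|G^{(j)}|\le k^j$ for $j=0,1,2$. For $n^{-1}\le|b|\le n^{-1/4}$,*
$$\big|\mathbf E\,G(\Xi)e^{ibQ}\big|\le K\ell^{p+2}\sqrt{k/n}\,\Big(|b|+\frac1{n|b|}\Big)^{(p-2)/2}.$$

**Proof.** Let $N=\lfloor\min(n/4,(b\ell)^{-2})\rfloor$, so that $N\ge c\sqrt n/\ell^2$. The asserted bound is at least a fixed negative power of $n$, so we omit negligible additive terms.

The residual covariance matrix of $\Psi$ after linear regression on $\xi$ is a rank-one perturbation of the covariance matrix of $\Psi$. By interlacing, it has $p-2$ eigenvalues that are at least $\lambda$. Let $\Pi$ project onto the span of corresponding eigenvectors. Completing the square in $t$ in (A1) gives
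$$\Gamma(w):=\int_{|t|\le1/4}|\varphi(t,w)|^{2N}dt\le KN^{-1/2}e^{-\lambda N|\Pi w|^2/3}\qquad\text{for }|w|\le\tfrac14.\tag{A2}$$

Split the sample into blocks of sizes $N$, $2N$ and $n-3N$. Let $\Xi_i$ and $T_i$ be the sums of $\xi-\mathbf E\xi$ and of $\Psi$ over block $i$. Let $I$ be the conditional expectation of $G(\Xi)e^{ibQ}$ given block 3. Given that block, $e^{ibQ}$ is the product of $e^{2ib\langle T_1,T_2\rangle}$ and two factors of modulus one, each depending on only one of the first two blocks.

Let $(\Xi_1',T_1')$ be an independent copy of $(\Xi_1,T_1)$, and put $(S,T)=(\Xi_1-\Xi_1',T_1-T_1')$. The Cauchy–Schwarz inequality over block 2 gives
$$|I|^2\le\mathbf E\,\big|\mathbf E_2\,e^{2ib\langle T,T_2\rangle}G_2(\Xi_2)\big|,\qquad G_2(y)=G(y+\Xi_1+\Xi_3)\overline{G(y+\Xi_1'+\Xi_3)},$$
where $\mathbf E_2$ integrates over block 2. The function $G_2$ vanishes unless $|S|\le4L$, and its Fourier transform is at most $KL\min(1,k^2/t^2)$ in modulus. Furthermore,
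$$\mathbf 1\{|S|\le4L\}\le Kf(S/4L),\qquad \min(1,k^2/t^2)\le K\sum_{j\in\mathbf Z}\min(1,k^2/j^2)f(t-j).$$
By Fourier inversion, $|I|^2\le KLk\sup_j\Lambda_j$, where
$$\Lambda_j=\mathbf E\Big[f(S/4L)\int f(t-j)\,|\varphi(t,2bT)|^{2N}dt\Big].$$

The function $|\varphi|^{2N}$ is the characteristic function of an independent copy $(S',T')$ of $(S,T)$. Thus
$$\Lambda_j=\mathbf E\big[f(S/4L)\,e^{2ib\langle T,T'\rangle}e^{ijS'}\hat f(S')\big].$$
Integrate first over $(S,T)$, writing $f(S/4L)$ as a Fourier integral, and use $|\hat f|\le Kf$. This gives
$$\Lambda_j\le KL\,\mathbf E\big[f(S')\Gamma(2bT')\big].$$

Let $\omega$ be an independent centred Gaussian vector with covariance $\frac83\lambda Nb^2\Pi$. Since $Nb^2\le\ell^{-2}$, both $|2bT'|>\frac14$ and $|\omega|>\frac14$ have negligible probability. We apply (A2), write the resulting exponential as the characteristic function of $\omega$, expand $f(S')$ as a Fourier integral, and apply (A2) again:
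$$\Lambda_j\le\frac{KL}{\sqrt N}\,\mathbf E\big[f(S')e^{i\langle\omega,T'\rangle}\big]\le\frac{KL}{\sqrt N}\,\mathbf E\,\Gamma(\omega)\le\frac{KL}N\,\mathbf Ee^{-\lambda N|\omega|^2/3}\le\frac{KL}N(N|b|)^{-(p-2)}.$$
Hence $|I|\le KL\sqrt{k/N}\,(N|b|)^{-(p-2)/2}$.

By Hoeffding's inequality, $I$ is negligible unless $\Xi_3$ lies within $\ell\sqrt N$ of the support of $G$. By the Berry–Esseen theorem, this has probability at most $K\ell\sqrt{N/n}$. Multiply the two bounds and use $1/(N|b|)\le K\ell^2(|b|+1/(n|b|))$. $\square$

**Lemma A3.** *Let $\gamma=\mathbf E(\xi-\mathbf E\xi)^3/v^3$. Uniformly in $y$,*
$$\mathbf P(\Xi+J_0<yv\sqrt n)=\Phi(y)-\frac{\gamma(y^2-1)\Phi'(y)}{6\sqrt n}+O(\varepsilon_n(p)).$$

**Proof.** First replace $J_0$ by an independent variable $J^*$ with density $f$. Taylor expansion, (A1) and $\hat f(t)=1+O(t^2)$ give, for $|t|\le\frac14$,
$$\Big|\varphi(t,0)^n\hat f(t)-e^{-nv^2t^2/2}\big(1+\tfrac n6\gamma v^3(it)^3\big)\Big|\le K(t^2+nt^4+n^2t^6)e^{-cnt^2}.$$
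The bound also holds for $|t|>\frac14$, where $\hat f=0$. Dividing by $|t|$ and integrating proves the expansion for $\Xi+J^*$, with error $O(1/n)$.

We now compare $J_0$ with $J^*$. Put $S=yv\sqrt n-\Xi$. Let $F_L$ equal $0$ on $(-\infty,-L]$, $F$ on $(-L,L]$ and $1$ on $(L,\infty)$. Then $\sup|F_L-F|$ is negligible, and $J_0<S$ if and only if $U<F_L(S)$. Let $\chi$ take values in $[0,1]$, equal one on $[-L,L]$, vanish outside $[-2L,2L]$, and have two uniformly bounded continuous derivatives. With $B(x)=\{x\}-\frac12$,
$$\mathbf 1\{J_0<S\}-F_L(S)=\chi(S)\big(B(U-F_L(S))-B(U)\big).\tag{A3}$$
Since $\mathbf EF(S)=\mathbf P(J^*<S)$, it suffices to bound the expectation of (A3).

By Vaaler's theorem [20] (Theorem 18), for every integer $H\ge1$ there are coefficients $|a_k|\le1/|k|$ such that, for all $x$,
$$\Big|B(x)-\sum_{1\le|k|\le H}a_ke^{2\pi ikx}\Big|\le\frac1{2H+2}\sum_{|k|\le H}\Big(1-\frac{|k|}{H+1}\Big)e^{2\pi ikx}.$$
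Apply this to both terms of (A3), with $H\le n$, and then replace $F_L$ by $F$ at negligible cost. The expectation is bounded in modulus by a constant times
$$\frac{\mathbf E\chi(S)}H+\sum_{k=1}^H\frac1k\Big(\big|\mathbf E\chi(S)e^{2\pi ikU}\big|+\big|\mathbf E\chi(S)e^{-2\pi ikF(S)}e^{2\pi ikU}\big|\Big).$$

Here $\mathbf E\chi(S)\le KL/\sqrt n$ by the Berry–Esseen theorem, and $e^{2\pi ikU}=e^{ibQ}$ with $b=2\pi kn^{-4/5}$. For $H\le\lceil n^{8/15}\rceil$, Lemma A2 applies to every term of the sum, after dividing the function of $\Xi$ by a constant. The total is at most
$$\frac{K\ell^{p+2}}{\sqrt n}\Big(\frac1H+H^{(p-1)/2}n^{-2(p-2)/5}+n^{-(p-2)/10}\sum_{k=1}^Hk^{-(p-1)/2}\Big).$$
For $p\le7$, the choice $H=\lceil n^{(p-2)/10}\rceil$ gives $O(\varepsilon_n(p))$. For $p=8$, the choice $H=\lceil n^{8/15}\rceil$ gives $O(n^{-31/30}\ell^{10})=o(1/n)$. $\square$

**Lemma A4.** *Let $\lambda>0$. Uniformly over $x\in[q/2,2q]$ and over distributions with $r,\sigma^2\ge\lambda$,*
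$$\mathbf P(\tau\le x)=2\Phi(x)-1+O(\varepsilon_n)$$
*in each of the following cases:*

(a) *$J=0$ and $\varepsilon_n=n^{-1/2}$;*

(b) *$J=J_0$, $\lambda_{p-1}(P)\ge\lambda$ and $\varepsilon_n=\varepsilon_n(p)$, where $3\le p\le8$.*

**Proof.** In case (a), the expansion of Lemma A3 holds with $J$ in place of $J_0$ and error $O(\varepsilon_n)$, by the Berry–Esseen theorem. We can therefore treat both cases together.

Assume $\mu=1$, and write $Z=X+iY$ and $\theta=\operatorname{Arg}\hat\mu_n$. Let $W$ be the largest of the eight variables $\pm n^{-1/2}\sum_k(g(Z_k)-\mathbf Eg)$ with $g\in\{X,Y,XY,Y^2\}$. The event $W>\ell$ has negligible probability. Outside it, $\operatorname{Arg}\nu=\theta+J/R$, and Taylor expansion gives
$$R\theta=\sum_kY_k+O\Big(\frac{W^3}{\sqrt n}\Big),\qquad \sqrt{V+1}=\sigma\sqrt n+\frac1{\sqrt n}\sum_k\psi(Z_k)+O\Big(\frac{1+W^2}{\sqrt n}\Big),$$
where $\psi=(Y^2-\sigma^2-2Y\,\mathbf E(XY)/r)/(2\sigma)$ is bounded and centred.

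Let $\Xi_\pm$ be the sums of $\xi_\pm=Y\mp x\psi/\sqrt n$. Then $\mathbf P(\tau\le x)$ equals
$$\mathbf P(\Xi_++J<x\sigma\sqrt n)-\mathbf P(\Xi_-+J<-x\sigma\sqrt n),\tag{A4}$$
up to a negligible term and an error of at most
$$\sum_\pm\sum_{j\ge0}\mathbf P\big(W\ge j,\ |\Xi_\pm+J\mp x\sigma\sqrt n|\le K(j+2)^3/\sqrt n\big).\tag{A5}$$

Bound $\mathbf 1\{W\ge j\}$ by $e^{-j}$ times the sum of the exponentials of the eight variables. Each exponential has expectation at most $e^{1/2}$. After normalisation, it is the likelihood ratio of an i.i.d. sample from a distribution $P'$ with $dP'/dP=1+O(n^{-1/2})$. The expansion of Lemma A3 holds under $P'$, with $\lambda/2$ in place of $\lambda$. It shows that $\Xi_\pm+J$ falls into any interval of length $d$ with probability at most $K(d/\sqrt n+\varepsilon_n)$. Hence (A5) is at most
$$K\sum_{j\ge0}e^{-j}\big((j+2)^3/n+\varepsilon_n\big)=O(\varepsilon_n).$$

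Finally, expand both terms of (A4). The standard deviations $v_\pm$ of $\xi_\pm$ satisfy
$$\frac\sigma{v_\pm}=1\pm\frac{x\,\mathbf E(Y\psi)}{\sigma^2\sqrt n}+O(1/n),$$
and their skewnesses differ by $O(n^{-1/2})$. Since $\Phi'(y)$ and $(y^2-1)\Phi'(y)$ are even, the terms of order $n^{-1/2}$ cancel. $\square$

**Lemma A5.** *Let $J=0$ and $\lambda>0$. There is a $K$ such that, for large $n$, $\mathbf P(\tau>K)\le\alpha/3$ for all distributions with $r\ge\lambda$.*

**Proof.** Keep the preceding notation, and put $s=\sigma\sqrt n$ and $m=\sqrt{8/\alpha}$. With probability at least $1-\alpha/8-o(1)$, we have $|\sum Y_k|\le ms$ and $\sum X_k\ge n\lambda/2$. On this event, $R|\theta|\le2ms$, which bounds $\tau$ if $s^2\le32/\alpha$.

Otherwise, Chebyshev's inequality gives $\sum Y_k^2\ge s^2/2$ with probability at least $1-\alpha/8$. On the intersection of the two events,
$$\sqrt V\ge\Big(\sum Y_k^2\Big)^{1/2}-\sqrt n\,|\theta|\ge\frac s{\sqrt2}-\frac{4ms}{\lambda\sqrt n}\ge\frac s2,$$
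so $\tau\le4m$. $\square$
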